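# THE EXTREME RATES OF RATIONAL GANDER-TYPE METHODS UNDER KANTOROVICH'S CONDITION

Claude

*Autonomous unpublished manuscript*

Third-order iterative processes of Gander's type with a real rational weight are considered. Suppose that such a process is well defined for every quadratic equation, in every finite-dimensional normed space, that satisfies Kantorovich's condition $ab<1/2$. We prove that it then converges for these equations in all Banach spaces, and that the $n$-th root of its worst normalised error after $n$ steps tends to a number in $[1/4,3/8]$. The two ends are attained by the super-Halley method and by Chebyshev's method. In particular, a member of the Chebyshev-Halley family has this property if and only if its parameter lies in $[0,1]$.

## Introduction

Let $X$, $Y$ be real Banach spaces and let $F:X\to Y$ be a quadratic operator, that is, $F''$ is constant. Suppose that $\Gamma_0=F'(x_0)^{-1}$ exists and that, for some $a,b>0$,

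$$\|\Gamma_0F(x_0)\|\le a,\qquad \|\Gamma_0F''\|\le b .$$

We call these data a *quadratic problem*. Put $L_F(x)=F'(x)^{-1}F''F'(x)^{-1}F(x)$. The best known third-order methods for the equation $F(x)=0$ have the form considered by Gander [**5**],

$$x_{n+1}=x_n-\Delta(L_F(x_n))\,F'(x_n)^{-1}F(x_n),\qquad \Delta(0)=1,\quad \Delta'(0)=\tfrac12 . \tag{1}$$

Gutiérrez and Hernández [**6**] studied the weights

$$\Delta(z)=1+\frac{z}{2(1-\alpha z)}, \tag{2}$$

which give

- Chebyshev's method for $\alpha=0$,
- Halley's method for $\alpha=1/2$, and
- the super-Halley method for $\alpha=1$.

For quadratic problems, their theorem yields convergence when $ab\le 1/2$ and $0\le\alpha\le1$. They found the best results at $\alpha=1$, and suggested that larger values might be faster still. The majorising polynomial shows no obstruction at either end of the interval: for $ab<1/2$ its iterates converge for all $\alpha\le1$ [**6**, Lemma 2.1] and for $1<\alpha<3/2$ (see [**1**]).

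Later work enlarged the set of usable weights. Hernández and Romero [**7, 8**] treated weights with nonnegative, nonincreasing Taylor coefficients (see also [**9**]), and families designed for quadratic equations appear in [**3, 4**]. These results give sufficient conditions. We ask the opposite question: *can a method (1) that works under Kantorovich's condition be faster than the super-Halley method, or slower than Chebyshev's?*

Let $\Delta=P/Q$ be a real rational function in lowest terms. The process (1) is *well defined* if $F'(x_n)$ and $Q(L_F(x_n))$ are invertible for all $n$. We call $\Delta$ a *Kantorovich weight* if this happens for every finite-dimensional quadratic problem with $ab<1/2$, whatever the norm. No convergence, majorising sequence or sign condition is required.

In this paper we show that the worst error of a Kantorovich weight decays with ratio exactly

$$\rho=1-\tfrac12\Delta(\tfrac12),$$

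which is the ratio of the scalar method at a double root, and that $1/4\le\rho\le3/8$. So the segment $0\le\alpha\le1$ of (2) already realises every possible ratio. We also find the sharp bound for polynomial weights of each degree, and we finish with some examples.

The proofs use series indexed by binary trees. The description of Newton's iterates by Strahler numbers is known [**2, 11**], and Lemma 2.3 adapts it to (1). The bound $\rho\le3/8$ follows quickly from this. The main work is the bound $\rho\ge1/4$, because the coefficients of the series may have either sign.

## Preliminaries

Throughout the paper:

(i) $\Delta=P/Q$, where $P=\sum P_jz^j$ and $Q=\sum Q_jz^j$ are coprime real polynomials, $Q(0)=1$, and $\nu=\max(\deg P,\deg Q)$.

(ii) $\Delta(0)=1$ and $\Delta'(0)=1/2$. In particular $\nu\ge1$.

(iii) $\mathcal A$ is the set of reciprocals of the complex zeros of $Q$. It is empty if $Q=1$.

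A *tree* is either the leaf $\bullet$ or an ordered pair $\tau\vee\tau'$ of trees, its two branches. We write $|\tau|$ for the number of leaves. A *series* is a function on the set of trees, and $\bullet$ also denotes the indicator of the leaf. Define

$$(x\circ v)(\bullet)=0,\qquad (x\circ v)(\tau\vee\tau')=\tfrac12\big[x(\tau)v(\tau')+v(\tau)x(\tau')\big],\qquad M_xv=x\circ v .$$

For $0\le s<1$ put

$$E_s(\tau)=(1-s^2)^{|\tau|},\qquad \langle g,x\rangle=\sum_\tau g(\tau)x(\tau),\qquad \|x\|_s=\langle E_s,|x|\rangle,\qquad \|x\|=\|x\|_0 .$$

Then $\|x\circ v\|_s\le\|x\|_s\|v\|_s$, and $\langle E_s,\cdot\rangle$ is multiplicative. Let $X_s$ be the space of real series with $\|x\|_s<\infty$. In $X_s$, the operator

$$\mathcal F(x)=x-\tfrac12\bullet-\tfrac12\,x\circ x$$

and the starting point $0$ form a quadratic problem with $a=(1-s^2)/2$ and $b=1$. Its solution is $\xi^*(\tau)=2^{1-2|\tau|}$, and the generating function of the Catalan numbers gives $\|\xi^*\|_s=1-s$.

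Since $M_x$ raises the number of leaves, (1) can always be carried out for $\mathcal F$ on formal series. We denote the iterates by $\xi_n$, with $\xi_0=0$, and write

$$u_n=-(I-M_{\xi_n})^{-1}\mathcal F(\xi_n),\qquad L_n=(I-M_{\xi_n})^{-1}M_{u_n},\qquad w_{n,j}=L_n^jQ(L_n)^{-1}u_n\quad(0\le j\le\nu).$$

Thus

$$(I-M_{\xi_n})w_{n,j+1}=u_n\circ w_{n,j},\qquad u_n=\sum Q_jw_{n,j},\qquad \xi_{n+1}-\xi_n=\sum P_jw_{n,j}. \tag{3}$$

By Taylor's formula, the error $e_n=\xi^*-\xi_n$ satisfies

$$e_n-u_n=\tfrac12(I-M_{\xi_n})^{-1}(e_n\circ e_n). \tag{4}$$

We first reduce the question to this one sequence.

**Lemma 2.1.** *$\Delta$ is a Kantorovich weight if and only if*

$$\|\xi_n\|\le1\quad\text{and}\quad\|\xi_n+\alpha u_n\|\le1\qquad(n\ge0,\ \alpha\in\mathcal A). \tag{5}$$

*In that case, for every quadratic problem with $2ab=1-s^2<1$, the process (1) is well defined and there is a solution $x^*$ with $b\|x^*-x_n\|\le\|e_n\|_s$ for all $n$.*

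PROOF: Assume (5). Given a problem, move $x_0$ to $0$, replace $F$ by $\Gamma_0F$ and multiply the norm by $b$. Then $F(x)=x-c-\frac12x\circ x$, where $\circ$ is a symmetric bilinear product of norm at most $1$ and $\|2c\|\le1-s^2$. The rules $\pi(\bullet)=2c$ and $\pi(\tau\vee\tau')=\pi(\tau)\circ\pi(\tau')$ define a linear map $\pi:X_s\to X$ of norm at most $1$ which preserves products.

For a complex series $v$ with $\|v\|\le1$, the operator $M_{\pi v}=\sum v(\tau)M_{\pi\tau}$ has norm at most $\|v\|_s<1$ on the complexification of $X$. Also, if $u$ is the Newton correction at $x$, then

$$I-\alpha L_F(x)=(I-M_x)^{-1}(I-M_{x+\alpha u}).$$

By induction, (1) is well defined and $x_n=\pi\xi_n$. Take $x^*=\pi\xi^*$.

Conversely, suppose that one of the series in (5), say $v$, has $\|v\|>1$. Let $V$ be the space of real functions on the trees with at most $N$ leaves, with the norm $\|\cdot\|_s$ and the truncated product. For small $s>0$ and large $N$, the restriction of $v$ has norm greater than $1$. Hence there is a complex linear functional $\chi$ with $\|\chi\|<1$ and $\chi(v)=1$. On the real space $V\oplus\mathbb C$, with norm $\|x\|_s+|\zeta|$, consider

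$$F(x,\zeta)=\big(\mathcal F(x),\ \zeta-\chi(x)\zeta\big). \tag{6}$$

At the origin we can take $a=(1-s^2)/2$ and $b=1$. As long as they exist, the iterates are $(\xi_k,0)$. On the second summand, $M_{(x,0)}$ is multiplication by $\chi(x)$. So $I-M_{(v,0)}$ is singular, and the process breaks down. ∎

The next sufficient condition is that of Hernández and Romero [**7, 8**]. We include a short proof for our setting.

**Lemma 2.2.** *If the Taylor coefficients of $\Delta$ satisfy $1/2=\Delta_1\ge\Delta_2\ge\dots\ge0$, then $\Delta$ is a Kantorovich weight.*

PROOF: Here $\rho\ge1/4$, and $|\alpha|\le1$ for $\alpha\in\mathcal A$. Suppose that $\xi_n\ge0$, $-\mathcal F(\xi_n)\ge0$ and $\|\xi_n\|=1-\varepsilon<1$, as is true for $n=0$. Then $\|\mathcal F(\xi_n)\|=\varepsilon^2/2$, $L_n^iu_n\ge0$ and $\|L_n^iu_n\|=2^{-i-1}\varepsilon$. Hence $\|\xi_n+\alpha u_n\|<1$, $\xi_{n+1}\geq 0$ and $\|\xi_{n+1}\|=1-\rho\varepsilon$. With $v=\xi_{n+1}-\xi_n-u_n\ge0$, Taylor's formula gives

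$$-\mathcal F(\xi_{n+1})=\sum_{i\ge1}(\Delta_i-\Delta_{i+1})\,u_n\circ L_n^iu_n+\tfrac12v\circ v\ge0 .$$

So (5) follows by induction. ∎

A set $A$ of trees is *hereditary* if $\tau\vee\tau'\in A$ implies $\tau,\tau'\in A$. Given such a set, define a rank $\iota$ as follows. Put $\iota=-1$ on $A$, and $\iota(\bullet)=0$ if $\bullet\notin A$. If $\tau\vee\tau'\notin A$ has branches of ranks $i\le j$, put

$$\iota(\tau\vee\tau')=\begin{cases}\max(j,0)&\text{if } i=-1,\\ j+1&\text{if } i=0,\\ \infty&\text{if } i\ge1.\end{cases}$$

The sets $A[p]=\{\iota\le p\}$, for $0\le p<\infty$, and $A[\infty]=\{\iota<\infty\}$ are hereditary. We write $\delta(A)=\sum_{\tau\notin A}\xi^*(\tau)$.

**Lemma 2.3.** *Let $A$ be hereditary, with $\delta(A)>0$.*

(a) *$\delta(A[p])=\big(\frac14+2^{-p-2}\big)\delta(A)$ for $0\le p\le\infty$.*

(b) *If $\xi_n=\xi^*$ on $A$, then $u_n=e_n$ on $A[0]$ and $\xi_{n+1}=\xi^*$ on $A[1]$.*

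(c) *If $\xi_n$ vanishes outside $A$, then $\xi_{n+1}$ vanishes outside $A[\infty]$, and outside $A[\nu]$ when $Q=1$.*

PROOF: (a) Let $\delta=\delta(A)$, and let $c_i$ be the sum of $\xi^*$ over $\{\iota=i\}$. Since $\xi^*(\tau\vee\tau')=\xi^*(\tau)\xi^*(\tau')/2$,

$$1-\delta+c_0=\tfrac12+\tfrac12(1-\delta)^2+(1-\delta)c_0,$$

$$c_1=(1-\delta)c_1+\tfrac12c_0^2,\qquad c_{i+1}=(1-\delta)c_{i+1}+c_0c_i\quad(i\ge1).$$

Hence $c_0=\delta/2$ and $c_i=2^{-i-2}\delta$ for $i\ge1$.

(b) The values of $x\circ v$ and $(I-M_x)^{-1}v$ on a hereditary set depend only on the values of $x$ and $v$ there. As $e_n\circ e_n=0$ on $A[0]$, (4) gives $u_n=e_n$ on $A[0]$.

A tree of $A[1]$ other than $\bullet$ has a branch in $A$ or both branches in $A[0]$. Therefore $u_n\circ u_n=e_n\circ e_n$ on $A[1]$, and so $L_nu_n=2(e_n-u_n)$ on $A[1]$. In particular $L_nu_n=0$ on $A[0]$. Consequently $u_n\circ L_nu_n$ vanishes on $A[1]$, and so does $L_n^iu_n$ for every $i\ge2$. By (ii), $\Delta(L_n)u_n=e_n$ on $A[1]$.

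(c) The series $\mathcal F(\xi_n)$ is supported in $A[0]$, and $M_{\xi_n}$ preserves support in each $A[i]$. A product of series supported in $A[0]$ and $A[i]$ is supported in $A[i+1]$. So $L_n^iu_n$ is supported in $A[i]$. ∎

**For the rest of this section, $\Delta$ is a Kantorovich weight.**

Put $A_0=\emptyset$ and $A_{n+1}=A_n[1]$. These sets exhaust the trees, $e_n=0$ on $A_n$, and $\|e_n\|\le2$. Therefore

$$\|e_n\|_s\to0\qquad(0<s<1). \tag{7}$$

By Lemma 2.1, all the $w_{n,j}$ belong to $X_s$ for every $s>0$. Put $\varepsilon_n(s)=1-\langle E_s,\xi_n\rangle$. For $s>0$, (5) gives $0<\varepsilon_n<2$, and multiplicativity gives the scalar iteration

$$\ell_n=\frac12\Big(1-\frac{s^2}{\varepsilon_n^2}\Big),\qquad \langle E_s,w_{n,j}\rangle=\frac{\varepsilon_n\ell_n^{\,j+1}}{Q(\ell_n)},\qquad \varepsilon_{n+1}=\varepsilon_n\big(1-\ell_n\Delta(\ell_n)\big). \tag{8}$$

Here $\langle E_s,u_n\rangle=\varepsilon_n\ell_n$, and $Q(\ell_n)\ne0$ because $\varepsilon_n(1-\alpha\ell_n)=1-\langle E_s,\xi_n+\alpha u_n\rangle\neq 0$ for $\alpha\in\mathcal A$.

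**Lemma 2.4.** *We have $Q(1/2)\ne0$, $0<\rho\le3/8$ and $\varepsilon_n(0)=\rho^n$. In particular $\|e_n\|\ge\rho^n$.*

PROOF: By (5), each $\varepsilon_n$ is continuous at $s=0$. Since $\ell_0=(1-s^2)/2$, the function $\Delta$ has no pole at $1/2$, and $\rho=\varepsilon_1(0)\ge0$.

Suppose that $\rho=0$ and $Q=1$. Then $0<\varepsilon_1(s)=O(s^2)$. As $s\to0$, $\ell_1\to-\infty$ while $\varepsilon_1\ell_1$ stays away from $0$. So $\varepsilon_2=\varepsilon_1-\varepsilon_1\ell_1P(\ell_1)$ is unbounded, which is impossible.

Suppose that $\rho=0$ and $Q\ne1$. Then $\|\xi_1\|=1$, and $\|u_1\|<\infty$ by (5). The series $\xi_1$ vanishes outside $A=\emptyset[\infty]$. The tree $\tau_0=(\bullet\vee\bullet)\vee(\bullet\vee\bullet)$ is not in $A$, although both its branches are, and $u_1(\tau_0)=\xi^*(\tau_0)>0$ by Lemma 2.3(b). For $\tau\in A$ and $\tau'\notin A$, the equation defining $u_1$ gives

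$$u_1(\tau\vee\tau')=u_1(\tau'\vee\tau)=\tfrac12\xi_1(\tau)u_1(\tau').$$

So the finite number $S=\sum_{\tau\notin A}|u_1(\tau)|$ satisfies $S\ge u_1(\tau_0)+S$, a contradiction.

Thus $\rho>0$, and letting $s\to0$ in (8) gives $\varepsilon_n(0)=\rho^n$. Finally, $\xi_n=\xi^*$ on $A_n$ and $\delta(A_n)=(3/8)^n$. Summing separately over $A_n$ and its complement,

$$1\ge\|\xi_n\|\ge1-(3/8)^n+\big|(3/8)^n-\rho^n\big| .$$

Hence $\rho^n\le2(3/8)^n$ for all $n$. ∎

Our aim is now to show that $\|e_n\|$ is not exponentially larger than $\rho^n$. We begin with the behaviour of (8) when $s$ is comparable to $\rho^k$.

**Lemma 2.5.** *There are $y_*>0$ and numbers $\sigma_k(y)=\rho^k\sqrt y\,\lambda_k(y)\in(0,1)$, for $0<y\le y_*$ and $k\ge0$, with the following properties.*

(a) *$\lambda_k(y)=1+O(y)$ uniformly in $k$, and $\lambda_k$ tends to a function $\lambda$ analytic at $0$. At $s=\sigma_k(y)$ we have $\varepsilon_k=\rho^k\lambda_k(y)$, $\ell_k=(1-y)/2$ and, uniformly in $i\le k$,*

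$$\varepsilon_i=\rho^i(1+O(y)),\qquad \ell_i=\tfrac12+O(y).$$

(b) *At $s=\sigma_k(y_*)$, both $\varepsilon_i$ and $\langle E_s,w_{i,j}\rangle$ are $O(\max(\rho^i,s))$, uniformly in all $i,k\ge0$.*

(c) *The following two functions of $y$ are algebraically independent over $\mathbb C$:*

$$\bar\ell=\frac12-\frac{\lambda y}{2(1+\lambda)},\qquad \bar m=\frac{\lambda^2-1}{\lambda^2y}.$$

PROOF: By (8), $s^2/\varepsilon_n^2$ is the orbit of $s^2$ under the rational map

$$R(y)=\frac{y}{(1-\ell\Delta(\ell))^2},\qquad \ell=\frac{1-y}2 .$$

We have $R(0)=0$ and $R'(0)=\rho^{-2}>1$. Let $R^{-k}$ denote the iterates of the local inverse at $0$. By Koenigs' theorem [**10**, §8], $\rho^{-2k}R^{-k}(y)$ converges uniformly on a disc about $0$ to an analytic function $K(y)=y+O(y^2)$. Put $\sigma_k(y)^2=R^{-k}(y)$. At $s=\sigma_k(y)$ we have $s/\varepsilon_i=\sigma_{k-i}(y)$ for $i\le k$. This gives (a), with $K=y\lambda^2$.

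For $i\le k$, (b) follows from (a) if $y_*$ is small. For $i\ge k$,

$$\ell_i(s)=\ell_{i-k}(\sqrt{y_*}),\qquad \varepsilon_i(s)=s\,\varepsilon_{i-k}(\sqrt{y_*})/\sqrt{y_*}.$$

The sequence $\ell_n(\sqrt{y_*})$ avoids the zeros of $Q$, and tends to $0$ by (7). So (b) follows from (8).

For (c), observe that $1-1/\lambda=(1-2\bar\ell)\bar m$ and $y=(1-2\bar\ell)(1+\lambda)/\lambda$. An algebraic relation between $\bar\ell$ and $\bar m$ would therefore make $K$ algebraic, and with it the local inverse $\Pi$ of $K$. The identity $\Pi(\rho^{-2}z)=R(\Pi(z))$ extends $\Pi$ meromorphically to $\mathbb C$. So $\Pi$ would be rational, and comparison of degrees would give $\deg R=1$. But $\Delta(0)=1$ implies $R'(1)=0$. ∎

Next we use (5) to bound the solution of a linear recurrence. Let

$$B(z,l)=\frac{P(z)Q(l)-P(l)Q(z)}{z-l}$$

be the Bezoutian of $P$ and $Q$. Given a linear functional $C$ on the polynomials in $z$ of degree at most $\nu$, and $m\in\mathbb C$, put $l=C(Q)$ and

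$$U(C,m)=1+(l-1)m,\qquad \Phi(C,m)=m+\frac{P(l)U+C\big((mz+U)B(z,l)\big)}{Q(l)} .$$

For a complex function $g$ on the trees, define

$$D_g(\bullet)=2,\qquad D_g(\tau\vee\tau')=g(\tau)D_g(\tau')+D_g(\tau)g(\tau').$$

For $G_s=(1+E_s)/2$, induction gives $D_{G_s}=2(1-E_s)/s^2$.

**Lemma 2.6.** *Let $0<r,s<1$ and $|g|\le E_rG_s$. Put*

$$d_n=1-\langle g,\xi_n\rangle,\qquad m_n=\langle D_g,\xi_n\rangle,\qquad \mu_n=\langle D_g,u_n\rangle,\qquad C_n(z^j)=\frac{\langle g,w_{n,j}\rangle}{d_n}.$$

*Then*

$$d_n\mu_n=U(C_n,d_nm_n),\qquad d_nm_{n+1}=\Phi(C_n,d_nm_n), \tag{9}$$

*and*

$$|\langle D_g,v\rangle|\le\frac{2}{s^2}\,\big|1-\langle E_s,v\rangle\big|\qquad\text{whenever }\|v\|\le1 . \tag{10}$$

PROOF: By induction, $|D_g(\tau)|\le(1-r^2)^{|\tau|-1}D_{G_s}(\tau)$. So all the sums converge absolutely, and $|\langle D_g,v\rangle|\le2s^{-2}(\|v\|-\|v\|_s)$. This gives (10).

Drop the index $n$. We have $l=C(Q)=\langle g,u\rangle/d$, and (5) shows that $d\ne0$ and $Q(l)\ne0$. By the definition of $D_g$,

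$$\langle D_g,x\circ v\rangle=\langle g,x\rangle\langle D_g,v\rangle+\langle D_g,x\rangle\langle g,v\rangle .$$

Applied to $u-\xi\circ u=-\mathcal F(\xi)$, this yields $d\mu=1+(l-1)dm$.

Let $\Omega$ be the functional with $\Omega(z^j)=\langle D_g,w_j\rangle$. The same rule, applied to (3), shows that

$$\Omega\big((z-l)W\big)=C\big((mz+\mu)W\big)\qquad(\deg W<\nu).$$

Take $W=B(z,l)$, and use $\Omega(Q)=\mu$ and $\Omega(P)=m_{n+1}-m_n$. This gives the second identity in (9). ∎

The series $w_{n,j}$ need not be summable. From now on $\langle f,w_{n,j}\rangle$ means the Abel sum $\lim_{r\to0}\langle E_rf,w_{n,j}\rangle$, which equals the ordinary sum when that converges absolutely. By (8),

$$\langle1,w_{n,j}\rangle=\rho^n\,2^{-j-1}/Q(\tfrac12).$$

A complex function $f$ on the trees is *admissible* if $|f|^2\le-\operatorname{Re}f$ and all these Abel sums exist. Since $G_s\ge1/2$, an admissible function satisfies

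$$|G_s+tf|\le G_s\qquad(0\le t\le1). \tag{11}$$

We collect its values on the $k$-th step in the vector

$$Y_k(f)=\rho^{-k}\big(\langle f,w_{k,0}\rangle,\dots,\langle f,w_{k,\nu}\rangle,\langle f,\xi_{k+1}\rangle\big)\in\mathbb C^{\nu+2}.$$

Vectors are measured in the maximum norm.

**Lemma 2.7.** *There are $k_0$ and $c_0$, depending only on $\Delta$, such that*

$$|Y_k(f)|\le c_0\Big(1+\max_{i<k}|Y_i(f)|\Big)$$

*for all $k\ge k_0$ and all admissible $f$.*

PROOF: Otherwise there is a sequence of pairs $(k,f)$, with $k\to\infty$, along which $\Lambda=|Y_k(f)|$ satisfies

$$1+\max_{i<k}|Y_i(f)|=o(\Lambda). \tag{12}$$

All limits below are taken along this sequence. Passing to a subsequence, we may define a functional $\gamma$ by

$$\gamma(z^j)=\lim\frac{\langle f,w_{k,j}\rangle}{\Lambda\rho^k}.$$

By (3) and (12), the last coordinate of $Y_k(f)/\Lambda$ tends to $\gamma(P)$. So $\gamma\ne0$. We shall prove that $\gamma=0$.

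Fix a small $y>0$ and any $\vartheta\ge0$. Put $s=\sigma_k(y)$, and apply Lemma 2.6 to

$$g^0=E_rG_s\qquad\text{and}\qquad g=E_r\big(G_s+\vartheta f/\Lambda\big).$$

By (11), this is allowed once $\Lambda\ge\vartheta$. A superscript $0$ marks the quantities belonging to $g^0$.

For each member of the sequence we take $r$ so small that two conditions hold. First, the factor $E_r$ changes the pairings of these functions with $\xi_i$ and $w_{i,j}$, $i\le k$, by at most $\rho^k/k$. Second, $m_k^0$ is within $1$ of its limit as $r\to0$, which is $2(\varepsilon_k(s)-\rho^k)/s^2$.

*The steps before $k$.* Let $C_*(W)=W(\frac12)/(2Q(\frac12))$. By Lemma 2.5(a), uniformly in $i\le k$,

$$\rho^{-i}d_i^0=1+O(y)+o(1),\qquad C_i^0=C_*+O(y)+o(1).$$

By (12), $d_i-d_i^0=o(\rho^i)$ uniformly for $i\le k$, and $C_i-C_i^0=o(1)$ uniformly for $i<k$.

Write $\Phi(C,m)=T(C)m+S(C)$. Then (9) becomes

$$m_{i+1}=T(C_i)m_i+S(C_i)/d_i,\qquad m_0=0 .$$

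At $C_*$ we have $l=1/2$ and $C_*((z+l-1)B)=0$. Hence $T(C_*)=\rho<1$. For small $y$, all $C_i$ and $C_i^0$ with $i<k$ therefore eventually lie in a fixed ball on which $|T|\le1$ and $T$, $S$ are Lipschitz. It follows that $m_i^0=O(\rho^{-i})$, and then that

$$|m_{i+1}-m_{i+1}^0|\le|m_i-m_i^0|+o(\rho^{-i}),$$

uniformly for $i<k$. Summing, we get $m_k-m_k^0=o(\rho^{-k})$.

*The step $k$.* By the above and Lemma 2.5(a),

$$\rho^{-k}d_k\to\frac{1+\lambda}2,\qquad d_km_k\to\bar m,\qquad C_k\to C^\vartheta=\bar C+\frac{2\vartheta}{1+\lambda}\gamma,$$

where $\bar C=\lim C_k^0$ satisfies $\bar C(Q)=\bar\ell$.

Apply (10) to $\xi_{k+1}$ and to $\xi_k+\alpha u_k$. In both cases the right side is $O(\rho^{-k})$, with a constant that depends on $y$ but not on $\vartheta$. By (9),

$$|\Phi(C^\vartheta,\bar m)|\le c(y),\qquad |\bar m+\alpha U(C^\vartheta,\bar m)|\le c(y)\qquad(\vartheta\ge0,\ \alpha\in\mathcal A). \tag{13}$$

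The first inequality holds provided $Q(l)\ne0$, where $l=C^\vartheta(Q)$.

*Conclusion.* Suppose that $\gamma(Q)\ne0$. Then $l$ is a nonconstant affine function of $\vartheta$. By Lemma 2.5(c) we can choose $y$ with $\bar m\ne0$. If $Q\ne1$, the second inequality in (13) fails for large $\vartheta$. If $Q=1$, then $C^\vartheta(1)=l$, and $B(z,l)$ is $P_\nu l^{\nu-1}$ plus terms of lower degree in $l$. Hence

$$\Phi(C^\vartheta,\bar m)=2P_\nu\bar m\,l^{\nu+1}+O(|l|^\nu),$$

and the first inequality fails. Therefore $\gamma(Q)=0$.

Now $l=\bar\ell$ for all $\vartheta$, and $Q(\bar\ell)\ne0$ for small $y$. So $\Phi(C^\vartheta,\bar m)$ is affine in $\vartheta$. Since it is bounded,

$$\gamma\Big(\big(\bar mz+1+(\bar\ell-1)\bar m\big)B(z,\bar\ell)\Big)=0$$

for all small $y>0$. By Lemma 2.5(c), this remains true when $\bar\ell$ and $\bar m$ are replaced by independent variables. Thus

$$\gamma\big(B(z,l)\big)=\gamma\big(zB(z,l)\big)=0\qquad(l\in\mathbb C).$$

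For all but finitely many $c$, the polynomial $P-cQ$ has $\nu$ distinct zeros $l_i$, and $Q(l_i)\ne0$. The polynomials

$$B(z,l_i)=Q(l_i)\,\frac{P(z)-cQ(z)}{z-l_i}$$

then form a basis of the polynomials of degree less than $\nu$. So $\gamma=0$, a contradiction. ∎

We now show that a slowly decreasing error produces many independent functions to which Lemma 2.7 can be applied. Put $\theta_n(s)=\|e_n\|_s/s$.

If $\theta=\theta_n(s)\le1/2$, then $(I-M_{\xi_n})^{-1}$ has norm at most $2/s$ on $X_s$. By (4), $\|u_n-e_n\|_s\le\theta^2s$. Hence $\|u_n\|_s\le2\theta s$, and $L_n$ has norm at most $4\theta$. Since $\Delta$ is analytic at $0$ and $\Delta(0)=1$, there is $\eta\in(0,1/2]$, depending only on $\Delta$, such that

$$\theta_n(s)\le\eta\quad\Longrightarrow\quad\theta_{n+1}(s)\le\frac{\theta_n(s)^2}{2\eta}. \tag{14}$$

On $(0,1)$, the function $\theta_n$ decreases continuously from $\infty$ to $0$. Define $s_n$ by $\theta_n(s_n)=\eta$. By (14) and (7), $s_n$ decreases to $0$. Moreover, by (5),

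$$\|e_n\|-\|e_n\|_s\le(1-\|\xi_n\|_s)+(1-\|\xi^*\|_s)\le2s+\|e_n\|_s .$$

Taking $s=s_n$ gives

$$\|e_n\|\le3s_n . \tag{15}$$

**Lemma 2.8.** *Let $0<\kappa,\beta<1$ and let $J\ge1$ be an integer. There is $c>0$ with the following property. If $n$ is large and $s_n\ge\kappa^n$, then there exist*

- *a number $\sigma\ge\kappa^n$ of the form $\sigma_k(y_*)$,*
- *indices $(1-\beta)n<k_1<\dots<k_J\le n$, and*
- *real functions $\varphi_1,\dots,\varphi_J$ with $|\varphi_i|\le\min(E_{s_n},1-E_\sigma)$,*

*such that*

$$\max_j\Big|\sum_i\vartheta_i\langle\varphi_i,e_{k_j}\rangle\Big|\ge c\,\sigma|\vartheta|\qquad(\vartheta\in\mathbb R^J).$$

PROOF: Choose an integer $q$ so large that $H=\kappa^{-2Jq/\beta}$ satisfies

$$\Big(\frac{\eta}{2H}\Big)^J>J!\,3^J\,2^{-2^q}. \tag{16}$$

For large $n$, the interval $[(1-\beta)n,n]$ contains at least $\beta n/(2Jq)$ consecutive intervals of length $Jq$ with integer ends. As $s_n\ge\kappa^n$, one of them, say $[h,h+Jq]$, has $s_h/s_{h+Jq}\le H$.

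Put $s=s_h$ and $k_i=h+iq$. Then $s/H\le s_{k_i}\le s$. Since $s\to0$ as $n\to\infty$, Lemma 2.5(a) provides $\sigma=\sigma_k(y_*)$ with $Hs\le\sigma=O(Hs)$. Define

$$\varphi_i=\operatorname{sign}(e_{k_i})\,\big(E_{s_{k_i}}-E_\sigma\big),\qquad N_{ij}=\langle\varphi_i,e_{k_j}\rangle/s .$$

The bounds on $|\varphi_i|$ are clear.

We have $\theta_h(\sigma)\le\eta s/\sigma$. So (14) gives $\|e_{k_i}\|_\sigma\le\eta s^2/(2\sigma)\le\eta s/(2H)$. Therefore

$$N_{ii}=\frac{\eta s_{k_i}-\|e_{k_i}\|_\sigma}{s}\ge\frac\eta{2H}.$$

By (15), $|N_{ij}|\le3$ for all $i,j$. For $j>i$, (14) gives $|N_{ij}|\le\theta_{k_j}(s_{k_i})\le2^{-2^q}$.

Every term of $\det N$ except the diagonal one contains an entry with $j>i$. By (16), $\det N$ has a positive lower bound independent of $n$. Hence $N^{-1}$ is bounded independently of $n$, and the result follows. ∎

## Main Theorem

For a Kantorovich weight, let

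$$\mathcal E_n=\sup\ b\,\|x^*-x_n\|,$$

where the supremum is over all quadratic problems with $ab<1/2$ in all Banach spaces, and $x^*$ is the solution given by Lemma 2.1.

**Theorem 3.1.** *Let $\Delta$ be a real rational function with $\Delta(0)=1$ and $\Delta'(0)=1/2$. Assume that (1) is well defined for every finite-dimensional quadratic problem with $ab<1/2$. Then:*

(a) *The process is well defined and converges to a solution for every quadratic problem with $ab<1/2$, and*

$$\lim_{n\to\infty}\mathcal E_n^{1/n}=\rho=1-\tfrac12\Delta(\tfrac12).$$

(b) *$1/4\le\rho\le3/8$. Equivalently, $5/4\le\Delta(1/2)\le3/2$.*

(c) *If $\Delta$ is a polynomial of degree $\nu$, then $\rho\ge1/4+2^{-\nu-2}$.*

*Every value in* (b) *is attained by a weight (2) with $0\le\alpha\le1$. The bound in* (c) *is attained by $1+(z+\dots+z^\nu)/2$.*

PROOF: Convergence follows from Lemma 2.1 and (7). Lemma 2.1 also gives $\mathcal E_n\le\|e_n\|$, and the problems in $X_s$ with $s\to0$ show that equality holds. By Lemma 2.4 and (15),

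$$\rho^n\le\mathcal E_n\le3s_n .$$

To finish (a), suppose that $s_n\ge\kappa^n$ for infinitely many $n$, where $\rho<\kappa<1$. Choose $\beta\in(0,1)$ so small that

$$\omega=(\kappa/\rho)^{1/2}\rho^{\beta}>1 .$$

Fix $J>k_0(\nu+2)+1$, and apply Lemma 2.8 to a large $n$ with $s_n\ge\kappa^n$. Put $t=\rho^n/\sigma$, so that $t\le(\rho/\kappa)^n\le1/2$. For $\vartheta\in\mathbb R^J$ define

$$f_\vartheta=-t(1-E_\sigma)+\mathrm i\,\frac{\sqrt{t/2}}{J}\sum_{j}\vartheta_j\varphi_j .$$

The Abel sums of $f_\vartheta$ exist. If $|\vartheta|\le1$, then $|f_\vartheta|^2\le(t^2+t/2)(1-E_\sigma)^2\le t(1-E_\sigma)$. So $f_\vartheta$ is admissible.

By Lemma 2.5(b), for $k<n$,

$$|\operatorname{Re}Y_k(f_\vartheta)|=O\big(t\rho^{-k}\max(\rho^k,\sigma)\big)=O(1), \tag{17}$$

with a constant depending only on $\Delta$. The vectors $Z_k(\vartheta)=\operatorname{Im}Y_k(f_\vartheta)$ are linear in $\vartheta$. Let $\Theta$ be the subspace defined by

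$$Z_k(\vartheta)=0\quad(k<k_0),\qquad \sum_j\vartheta_j\langle\varphi_j,\xi^*\rangle=0 .$$

Its dimension is at least $J'=J-k_0(\nu+2)-1$.

On $\Theta$, the last coordinate of $Z_{k_j-1}(\vartheta)$ is

$$-\rho^{1-k_j}\,\frac{\sqrt{t/2}}J\sum_i\vartheta_i\langle\varphi_i,e_{k_j}\rangle .$$

Since $k_j>(1-\beta)n$ and $\sigma\sqrt t\ge(\rho\kappa)^{n/2}$, Lemma 2.8 gives

$$\max_{k<n}|Z_k(\vartheta)|\ge c'\omega^n|\vartheta|\qquad(\vartheta\in\Theta), \tag{18}$$

where $c'>0$ does not depend on $n$.

Divide the ball $\{\vartheta\in\Theta:|\vartheta|\le1/2\}$ into classes according to the integer parts of all the coordinates of $Z_0,\dots,Z_{n-1}$. By (18), each class has diameter at most $1/(c'\omega^n)$. Comparing volumes, we see that there are at least $(c'\omega^n/2)^{J'}$ classes when $n$ is large.

On the other hand, suppose that $\vartheta$ and $\vartheta'$ in the ball give the same integer parts for $Z_0,\dots,Z_{k-1}$. Then $f_{\vartheta-\vartheta'}$ is admissible and $|Z_i(\vartheta-\vartheta')|\le1$ for $i<k$. If $k\ge k_0$, Lemma 2.7 and (17) bound $|Z_k(\vartheta)-Z_k(\vartheta')|$ by a constant depending only on $\Delta$. If $k<k_0$, this difference is zero. So, once the earlier integer parts are fixed, those of $Z_k$ can take at most $c_1$ values, where $c_1$ depends only on $\Delta$. There are therefore at most $c_1^n$ classes.

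Letting $n\to\infty$, we obtain $\omega^{J'}\le c_1$. This is false for large $J$, and (a) is proved.

For (b) and (c), let $p=\nu$ if $Q=1$, and $p=\infty$ otherwise. By parts (a) and (c) of Lemma 2.3, $\xi_n$ vanishes on a set over which the sum of $\xi^*$ is $(1/4+2^{-p-2})^n$. Hence

$$\mathcal E_n=\|e_n\|\ge\big(\tfrac14+2^{-p-2}\big)^n,$$

and (a) gives $\rho\ge1/4+2^{-p-2}$. The bound $\rho\le3/8$ is in Lemma 2.4.

Finally, the weights named in the statement satisfy the hypothesis of Lemma 2.2. The polynomial has $\rho=1/4+2^{-\nu-2}$. For (2),

$$\rho=\frac{3-2\alpha}{4(2-\alpha)}, \tag{19}$$

which runs from $3/8$ to $1/4$ as $\alpha$ runs from $0$ to $1$. ∎

NOTE. We do not claim that (b) is sufficient for a general rational weight. The problems (6) on which a process fails have norms of $\ell^1$ type, and their dimension depends on $\Delta$. Nothing is asserted about a fixed dimension or about Hilbert norms.

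**Corollary 3.2.** *For real $\alpha$, the weight (2) is a Kantorovich weight if and only if $0\le\alpha\le1$. Thus the convergence statement of* [**6**, Theorem 3.1] *holds for no other real value of $\alpha$, even if it is restricted to finite-dimensional quadratic problems with $ab<1/2$.*

PROOF: Sufficiency follows from Lemma 2.2. The value $\alpha=2$ is excluded by Lemma 2.4. For $\alpha\ne2$, the number (19) lies in $[1/4,3/8]$ only when $0\le\alpha\le1$. ∎

## Examples

EXAMPLE 1. The failure in Corollary 3.2 is not a removable singularity. For each $\alpha\notin[0,1]$, the iterates can be thrown arbitrarily far from $x_0$, in a fixed finite-dimensional space and with fixed bounds satisfying $ab<1/2$.

Put $v_k=\xi_{k+1}-\xi_k-u_k$. Then

$$(I-M_{\xi_k+\alpha u_k})v_k=\tfrac12u_k\circ u_k,\qquad -\mathcal F(\xi_{k+1})=(1-\alpha)u_k\circ v_k+\tfrac12v_k\circ v_k .$$

So the smallest trees in the supports of $u_k$ and $v_k$ have $3^k$ and $2\cdot3^k$ leaves respectively.

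Let $v$ be a series $\xi_n$ or $\xi_n+\alpha u_n$ that violates (5). Take $V$ and a real $\chi$ as in Lemma 2.1, with $N\ge2\cdot3^n$. Then $u_0,v_0,\dots,u_n,v_n$ are linearly independent in $V$. After a small change of $\chi$, we may assume that $\chi((1-\alpha)u_n+\alpha v_n)\ne0$, and that $v$ is the only one of the points $\xi_k$, $\xi_k+\alpha u_k$ $(k\le n)$ at which $\chi=1$.

Let $\psi$ be a functional vanishing on $u_k$ and $v_k$ for $k<n$. For $t<1$, consider on $V\oplus\mathbb R$

$$F(x,\zeta)=\big(\mathcal F(x),\ \zeta-t\chi(x)\zeta-\psi(x)\big).$$

For $t$ near $1$ we can take $b=1+\|\psi\|$ and $a=b(1-s^2)/2$, so $ab<1/2$ if $\psi$ is small. The first $n+1$ steps are defined, $\zeta_0=\dots=\zeta_n=0$, and

$$\zeta_{n+1}=\mu+\frac{t\chi(u_n+\alpha v_n)\,\mu+\psi(v_n)}{1-t\chi(\xi_n+\alpha u_n)},\qquad \mu=\frac{\psi(u_n)}{1-t\chi(\xi_n)} .$$

If $v=\xi_n$, take $\psi(u_n)\ne0=\psi(v_n)$. Otherwise take $\psi(u_n)=0\ne\psi(v_n)$. In both cases $|\zeta_{n+1}|\to\infty$ as $t\to1$.

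EXAMPLE 2. Consider the Chebyshev-like weights $\Delta(z)=1+z/2+\beta z^2$ (compare [**3**]), for which $\rho=(3-\beta)/8$. Parts (b) and (c) of Theorem 3.1 require $5/16\le\rho\le3/8$. Together with Lemma 2.2, this shows that $\Delta$ is a Kantorovich weight if and only if $0\le\beta\le1/2$.

EXAMPLE 3. On a scalar quadratic with roots $r_1<r_2$, Halley's method cubes the quotient $(r_1-t)/(r_2-t)$ at each step, and the super-Halley method raises it to the fourth power [**6**, Lemma 2.3]. For any $m\ge3$, the $m$-th power is produced by the rational weight defined by

$$1-z\Delta(z)=w\,\frac{(1+w)^m+(1-w)^m}{(1+w)^m-(1-w)^m},\qquad w^2=1-2z .$$

Each of these methods converges monotonically on the majorising polynomial whenever $ab<1/2$. However, $\rho=1/m$. By Theorem 3.1, every one with $m\ge5$ breaks down on some finite-dimensional quadratic problem with $ab<1/2$.
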